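# Sharp uniform bounds for weighted areas under the ROC curve

Claude

*Autonomous unpublished manuscript*

## Abstract

The uniform error of the plug-in estimator of a weighted area under the ROC curve is bounded for arbitrary weights and arbitrary classes of score functions. The class enters through two Rademacher averages, and the weight through two moduli of continuity. For every weight the bound is minimax optimal up to an absolute constant, once the complexity is at least of parametric order. This removes the Lipschitz condition on the weight from a theorem of Maurer and Pontil, together with a logarithmic factor and the excess powers of the label frequencies. The proof rests on a Dvoretzky-Kiefer-Wolfowitz inequality for function classes with a remainder in $L_1$.

## 1 Introduction

A score function is often judged only on part of its ROC curve, because the application rules out most false positive rates. This leads to integrating the curve against a weight function $W$, which for the partial area (pAUC) is a step function. Learning algorithms maximize an empirical version of this integral, with the Heaviside function replaced by an $L$-Lipschitz loss. To justify them one needs an error bound which is uniform over the class $\mathcal H$ of candidate scores.

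Maurer and Pontil [17, Theorem 3] gave such a bound for Lipschitz $W$. For $n$ observations with label frequencies $\hat p_0,\hat p_1$ it has, at confidence $1-\delta$, the order

$$\frac{L(\|W\|_\infty+\|W\|_{Lip})}{\hat p_0^2\,\hat p_1}\frac{G(\mathcal H)}{n}+\frac{\|W\|_\infty+\|W\|_{Lip}}{\min\{\hat p_0,\hat p_1\}^2}\sqrt{\frac{\ln(16n/\delta)}{n}},\tag{1}$$

where $G(\mathcal H)$ is the Gaussian complexity. This leaves open which property of the weight actually governs the error.

Our first contribution answers this question. Theorem 2 bounds the uniform error simultaneously for all weights, including discontinuous, unbounded and singular ones. Theorem 3 gives a matching lower bound for each individual weight and every estimator. For any bounded measurable $W$, and with $\hat p=\min\{\hat p_0,\hat p_1\}$, the bound (1) improves to the order

$$\|W\|_\infty\left(\frac{L}{\hat p}\frac{G(\mathcal H)}{n}+\sqrt{\frac{\ln(2/\delta)}{\hat p\,n}}\right).\tag{2}$$

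Boundedness of $W$ turns out to be necessary and sufficient for the uniform rate $n^{-1/2}$.

The second contribution is the underlying tool, Proposition 8. The empirical distribution functions of all members of a class stay in a band whose width does not depend on the class, except for an excess whose *area* is controlled by the Rademacher average. As a by-product, the general theorem on Lipschitz functionals in [17] holds without its second-order hypothesis (Theorem 9).

### 1.1 Related work

The closest work is [17]. Uniform bounds for the pAUC and related rank statistics under VC-type assumptions are given in [18], [23], [7] and [10]. Some of them apply directly to the Heaviside loss, but a VC assumption excludes balls in infinite-dimensional kernel spaces. Rademacher bounds for instance-wise reformulations of the pAUC appear in [19] and [9]. For one-sample L-statistics, [12] and [16] treat hard-threshold weights, [16] also treats Lipschitz weights, and [13] treats general risks through uniform control of the Kolmogorov distance.

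The classical Dvoretzky-Kiefer-Wolfowitz inequality [14] is extended to families of linear marginals, under distributional assumptions, in [1]. Boedihardjo [4] bounds Wasserstein distances uniformly over linear functionals by chaining over pairs of a functional and a Lipschitz map. Chu and Raginsky [6] use the Bednorz-Latała theorem to bound the Rademacher average of all Lipschitz images of a bounded class. Our Lemma 11 adapts their argument. We know of no earlier uniform bound for weighted areas which is sharp for every weight.

### 1.2 Notation

We write $H=\mathbf 1_{(0,\infty)}$, $z_+=\max\{z,0\}$, and $\ell_L(t)=\min\{1,(Lt)_+\}$ for the ramp. For $u\in[0,1]$ let $\sigma(u)=\sqrt{u(1-u)}$ and $\theta(u)=\arcsin\sqrt u$. The letter $C$ denotes absolute constants.

For a law $P$ we write $Pg=\int g\,dP$, $\hat P$ for the empirical measure of a sample, and $h_\#P$ for the push-forward. A distribution function $F$ has the quantile function $F^{-1}(u)=\inf\{t:F(t)\ge u\}$. The Kolmogorov and Wasserstein distances $d_\infty$ and $d_1$ are the supremum and $L_1$ distances of distribution functions.

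With independent uniform signs $\epsilon_i$, a set $T\subseteq\mathbb R^k$ and $X_1,\dots,X_k$ iid from $P$, put

$$b(T)=\mathbb E\sup_{t\in T}\sum_{i=1}^k\epsilon_it_i,\qquad R_k(\mathcal H,P)=\frac1k\,\mathbb E\,b\big(\{(h(X_i))_{i\le k}:h\in\mathcal H\}\big).$$

We use the following standard facts (see [11]). $R_k$ is nonincreasing and $kR_k$ is nondecreasing in $k$. For a uniformly bounded class, $\mathbb E\sup_g(\hat P-P)g\le2R_k$ (symmetrization). Applying an $L$-Lipschitz function to each coordinate multiplies $b(T)$ by at most $L$ (contraction). In the theorems, classes of scores are assumed countable, only to ensure measurability. Scores need not be bounded.

## 2 Weighted areas under the ROC-curve

Let $F_0$ and $F_1$ be the distribution functions of a score given the labels $0$ and $1$. The ROC-curve is $roc(v)=1-F_1(F_0^{-1}(1-v))$.

A *weight* is a probability measure $w$ on $(0,1)$, with distribution function $K:[0,1]\to[0,1]$. A weight function $W$ corresponds to $dw=W\,du$, and the normalization $\int W=1$ is harmless by homogeneity. A *loss* is a nondecreasing function $\ell:\mathbb R\to[0,1]$. The weighted area is

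$$f_{w,\ell}(F_0,F_1)=\iint\ell\big(t'-F_0^{-1}(u)\big)\,dF_1(t')\,dw(u)=\iint\ell(t'-t)\,dF_1(t')\,d(K\circ F_0)(t).\tag{3}$$

The two integrals agree because $F_0^{-1}(u)\le t$ iff $u\le F_0(t)$. For $\ell=H$ we obtain $\int roc(1-u)\,dw(u)$. The normalized pAUC for false positive rates in $[\alpha,\beta]$ has $w$ uniform on $(1-\beta,1-\alpha)$.

The definition in [17] has $W(F_0)\,dF_0$ in place of $d(K\circ F_0)$, while the proof there works with the form (3). For continuous $F_0$ the two coincide, and their plug-in estimators differ negligibly. In the presence of ties the form (3) is needed, even for (1) to hold. Appendix C gives the details.

Two moduli measure how concentrated the weight is:

$$\omega(s)=\sup_{|u-v|\le s}|K(u)-K(v)|,\qquad\omega_*(s)=\sup_{|\theta(u)-\theta(v)|\le s}|K(u)-K(v)|.$$

The second uses the classical variance-stabilizing transformation of the binomial law, and is a form of the Ditzian-Totik modulus [8]. We have $\omega_*\le\omega$, and $\omega(s)\le\|W\|_\infty s$ if there is a density. Subdividing intervals shows, for both moduli and $s>0$, that

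$$\omega(t)\le\lceil t/s\rceil\,\omega(s)\le(1+t/s)\,\omega(s).\tag{4}$$

### 2.1 Estimation

We observe an iid labeled sample with $n_0\ge1$ negative and $n_1\ge1$ positive instances. All probabilities are conditional on the labels. Thus we have two independent iid samples from the class-conditional laws $P_0$ and $P_1$ on an instance space $\mathcal X$.

For a score $h:\mathcal X\to\mathbb R$ let $f_{w,\ell}(h)$ be (3) evaluated at the distribution functions of $h_\#P_0$ and $h_\#P_1$. Let $t_{(1)}\le\dots\le t_{(n_0)}$ be the negative sample scores and $t'_1,\dots,t'_{n_1}$ the positive ones. The plug-in estimator is

$$\hat f_{w,\ell}(h)=\frac1{n_1}\sum_{i=1}^{n_1}\sum_{j=1}^{n_0}\Big(K\big(\tfrac j{n_0}\big)-K\big(\tfrac{j-1}{n_0}\big)\Big)\,\ell(t_i'-t_{(j)}).$$

Throughout, $\delta\in(0,1)$ and $\eta_y=\sqrt{\ln(2/\delta)/n_y}$ for $y\in\{0,1\}$. The case of a single score is elementary and serves as a benchmark.

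**Theorem 1** *For any score $h$, weight $w$ and loss $\ell$, with probability at least $1-\delta$,*

$$|\hat f_{w,\ell}(h)-f_{w,\ell}(h)|\le\eta_1+4\,\omega_*(\eta_0).$$

In particular the pAUC of a fixed score is estimated at the parametric rate under every distribution. The persistent bias in [17, Proposition 1] comes from evaluating $W(F_0)$ at an atom, and does not occur for (3).

### 2.2 Uniform bounds

For a class $\mathcal H$ of scores put $r_y=R_{n_y}(\mathcal H,P_y)$. The following is our main result.

**Theorem 2** *There is an absolute constant $C$ with the following property. If $r_0,r_1<\infty$, then with probability at least $1-\delta$, simultaneously for all weights $w$, all $L\ge0$ and all $L$-Lipschitz losses $\ell$,*

$$\sup_{h\in\mathcal H}|\hat f_{w,\ell}(h)-f_{w,\ell}(h)|\le C\Big(Lr_1+\eta_1+\omega\big(Lr_0+n_0^{-1/2}\big)+\omega_*(\eta_0)\Big).$$

The corresponding lower bound holds for each weight separately.

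**Theorem 3** *Fix a weight $w$, sample sizes $n_0,n_1$, and numbers $\rho_0,\rho_1\ge0$, $L>0$ and $\delta\le1/8$. Let $\ell$ be a loss with $\ell(0)=0$ and $\ell(1/L)=1$, such as $\ell_L$ or $H$. There are a finite class $\mathcal H$ on a finite space and a finite family of pairs $(P_0,P_1)$, all with $Lr_0\le\rho_0$ and $Lr_1\le\rho_1$, such that the following holds. For every estimator $(\tilde f(h))_{h\in\mathcal H}$ there is a pair in the family under which, with probability greater than $\delta$,*

$$\max_{h\in\mathcal H}|\tilde f(h)-f_{w,\ell}(h)|\ge\frac1{128}\min\big\{1,\ \rho_1+\eta_1+\omega(\rho_0)+\omega_*(\eta_0)\big\}.$$

*If $\rho_0=\rho_1=0$, then $\mathcal H$ consists of one function.*

**Remarks.**

1. Let $\ell=\ell_L$ and $\rho_0\ge n_0^{-1/2}$. By (4), and since the plug-in error is at most one, the two theorems match up to an absolute constant. The minimax error is thus determined jointly in the weight, the complexities, both sample sizes and the confidence. Theorem 3 also shows that Theorem 1 is sharp.

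2. The restriction on $\rho_0$ is mild. Khintchine's inequality gives $r_0\ge P_0|h-h'|/\sqrt{8n_0}$ for $h,h'\in\mathcal H$. So $Lr_0\ge n_0^{-1/2}$ as soon as two scores differ on average by $3/L$.

3. Let $n=n_0+n_1$ and let $p_y$ be the true label probabilities. The proof of (1) in [17] takes place on an event where $n_y\le2np_y$ for both labels. There $r_y\le4G(\mathcal H)/n_y$ (Appendix C), so Theorem 2 gives (2).

4. Let $n_0=n_1=m$ and $\rho_0=\rho_1=m^{-1/2}$, and fix $\delta$. The minimax error then has the order $\omega(m^{-1/2})$. It tends to zero iff $w$ has no atoms. By (4) it is $O(m^{-1/2})$ iff $K$ is Lipschitz, that is, iff $w$ has a bounded density.

5. Uniformity can change the exponent. For $W(u)=\frac12(1-u)^{-1/2}$, which emphasizes small false positive rates, $\omega_*(s)\le s$ and $\omega(s)=\sqrt s$ for $s\le1$. A single score is estimated at rate $m^{-1/2}$, whereas the optimal uniform rate in the setting of Remark 4 is $m^{-1/4}$.

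The constant in Theorem 2 comes from chaining, and we have not computed it. For bounded weights a separate elementary argument gives numerical constants.

**Proposition 4** *Let $\ell$ be an $L$-Lipschitz loss and $m=\min\{n_0,n_1\}$. With probability at least $1-\delta$, for all weights with a bounded density $W$,*

$$\sup_{h\in\mathcal H}|\hat f_{w,\ell}(h)-f_{w,\ell}(h)|\le\|W\|_\infty\left(8L\big(R_m(\mathcal H,P_0)+R_m(\mathcal H,P_1)\big)+\frac{84+\sqrt{\ln(1/\delta)}}{\sqrt m}\right).$$

For the pAUC we have $\omega(s)\le s/(\beta-\alpha)$. Since $du=2\sigma(u)\,d\theta$, also $\omega_*(s)\le2\sqrt\beta\,s/(\beta-\alpha)$. Together with $\ell_L\le H$, Theorem 2 yields a margin bound.

**Corollary 5** *With probability at least $1-\delta$, for all $h\in\mathcal H$, $L>0$ and $0\le\alpha<\beta\le1$, the corresponding pAUC weight $w$ satisfies*

$$f_{w,H}(h)\ge\hat f_{w,\ell_L}(h)-C\left(Lr_1+\eta_1+\frac{Lr_0+n_0^{-1/2}+\sqrt\beta\,\eta_0}{\beta-\alpha}\right).$$

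In contrast to [17, Corollary 4], the same range of false positive rates appears on both sides. The range and the margin may also be chosen after seeing the data.

## 3 Proofs

This section proves Theorems 1 and 2. Theorem 3 and Proposition 4 are proved in Appendices A and B.

### 3.1 Separating the two labels

Fix $h,w,\ell$ and drop them from the notation. Let $F_y$ and $\hat F_y$ be the true and empirical distribution functions of the score given the label $y$. Define

$$\psi(t')=\int\ell(t'-t)\,d(K\circ\hat F_0)(t),\qquad\phi(t)=\int\ell(t'-t)\,dF_1(t').$$

Both functions take values in $[0,1]$, with $\psi$ nondecreasing and $\phi$ nonincreasing.

**Lemma 6** *We have*

$$\hat f-f=\int\psi\,d(\hat F_1-F_1)+\int\phi\,d(K\circ\hat F_0-K\circ F_0).\tag{5}$$

*If $\ell$ is $L$-Lipschitz, then $|\psi'|$ and $|\phi'|$ are bounded by $L$ and have integral at most one, and*

$$|\hat f-f|\le\int|\psi'|\,|\hat F_1-F_1|\,dt+\int|\phi'|\,|K(\hat F_0)-K(F_0)|\,dt.\tag{6}$$

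**Proof.** For (5), add and subtract $f(\hat F_0,F_1)$. If $\ell$ is $L$-Lipschitz, so are the averages $\psi$ and $\phi$. Their variation is at most one by monotonicity. Integration by parts gives (6). ∎

**Lemma 7** *Let $u,v\in[0,1]$, $\eta>0$ and $z\ge0$. If $|v-u|\le5\eta(\sigma(u)+\eta)+z$, then*

$$|K(v)-K(u)|\le16\,\omega_*(\eta)+\omega(z).$$

**Proof.** Choose $u'$ between $u$ and $v$ with $|u'-u|\le5\eta(\sigma(u)+\eta)$ and $|v-u'|\le z$. Let $s=|\theta(u')-\theta(u)|$. Then $\sin s=|\sqrt{u'(1-u)}-\sqrt{u(1-u')}|$, so

$$|u'-u|=\sin s\cdot\Big(\sqrt{u'(1-u)}+\sqrt{u(1-u')}\Big).$$

The bracket is at least $\sin s$, and one of its two terms is at least $\sigma(u)$. Hence $|u'-u|\ge\frac12\sin s\,(\sigma(u)+\sin s)$, which forces $\sin s\le10\eta$. Therefore $s\le5\pi\eta\le16\eta$, and (4) gives $|K(u')-K(u)|\le16\,\omega_*(\eta)$. Finally $|K(v)-K(u')|\le\omega(z)$. ∎

The probabilistic input for Theorem 2 is the following inequality.

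**Proposition 8** *There is an absolute constant $A$ with the following property. Let $\hat P$ be the empirical measure of $n$ iid observations from $P$, and suppose $R_n(\mathcal H,P)<\infty$. Let $F_h$ and $\hat F_h$ be the distribution functions of $h_\#P$ and $h_\#\hat P$. For $x>0$ and $\eta=\sqrt{x/n}$, with probability at least $1-e^{-x}$,*

$$\sup_{h\in\mathcal H}\int_{\mathbb R}\Big(|\hat F_h-F_h|-5\eta\big(\sigma(F_h)+\eta\big)-\frac A{\sqrt n}\Big)_+dt\le A\,R_n(\mathcal H,P).\tag{7}$$

If $x\ge\ln2$, then (7) implies

$$\sup_{h\in\mathcal H}\int_{\mathbb R}\big(|\hat F_h-F_h|-C\eta\big)_+\,dt\le A\,R_n(\mathcal H,P).\tag{8}$$

Indeed, for $\eta\le1$ the terms subtracted in (7) sum to at most $C\eta$, and for $\eta>1$ the integrand in (8) vanishes. We prove the proposition in Section 3.3, and first derive the theorems.

**Proof.** (Theorem 1) Given the negative sample, $\psi$ is a fixed function. By Hoeffding's inequality the first term of (5) exceeds $\eta_1$ in absolute value with probability at most $2(\delta/2)^2\le\delta/2$.

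For $s\in(0,1)$ the set $J_s=\{\phi>s\}$ is a deterministic lower half-line, possibly empty or all of $\mathbb R$. Put

$$S_s=\big|\theta(h_\#\hat P_0(J_s))-\theta(h_\#P_0(J_s))\big|.$$

The masses given to $J_s$ by $d(K\circ\hat F_0)$ and $d(K\circ F_0)$ differ by at most $(1+S_s/\eta_0)\,\omega_*(\eta_0)$. For closed half-lines this is (4). For open half-lines it follows by taking limits, because $\theta$ is continuous. Since $\phi=\int_0^1\mathbf 1_{J_s}ds$, the second term of (5) is at most $(1+\bar S/\eta_0)\,\omega_*(\eta_0)$ in absolute value, where $\bar S=\int_0^1S_s\,ds$.

Bernoulli laws with means $u,v$ have Hellinger affinity $\cos(\theta(u)-\theta(v))$. By Jensen's inequality their relative entropy is at least $-2\ln\cos(\theta(u)-\theta(v))\ge(\theta(u)-\theta(v))^2$. Chernoff's bound thus gives $\Pr\{S_s\ge t\}\le2e^{-n_0t^2}$, and integration gives $\mathbb Ee^{n_0S_s^2/2}\le3$. By convexity $\mathbb Ee^{n_0\bar S^2/2}\le3$. So $\Pr\{\bar S>3\eta_0\}\le3(\delta/2)^{9/2}\le\delta/2$, and a union bound completes the proof. ∎

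**Proof.** (Theorem 2) Apply Proposition 8 to each of the two samples with $x=\ln(2/\delta)$. The resulting event has probability at least $1-\delta$ and does not depend on $w$ or $\ell$. On this event take any $h,w,\ell$.

By (8) the first integral in (6) is at most $C\eta_1+ALr_1$.

For the second integral let $z(t)$ be the integrand of (7) for the negative sample, so that $\int z\,dt\le Ar_0$. Put $\rho=Lr_0+n_0^{-1/2}$. Lemma 7 and (4) give

$$|K(\hat F_0(t))-K(F_0(t))|\le16\,\omega_*(\eta_0)+\left(1+\frac{An_0^{-1/2}+z(t)}{\rho}\right)\omega(\rho).$$

Integrate against $|\phi'|$, using $\int|\phi'|\le1$ and $\int|\phi'|z\le ALr_0$. The second integral in (6) is at most $16\,\omega_*(\eta_0)+(1+A)\,\omega(\rho)$. ∎

### 3.2 Plug-in estimators for Lipschitz functionals

Theorem 7 of [17] treats functionals which are Lipschitz for $d_\infty$ and $d_1$ and which satisfy a further condition on mixed second differences. That condition can be dropped. In addition the Gaussian average can be replaced by the Rademacher average, and the estimator can be centered at the true value instead of its mean.

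**Theorem 9** *Let $\mathcal U\subseteq\mathbb R$ be a Borel set and $\mathcal H\subseteq\mathcal U^{\mathcal X}$ with $R_n(\mathcal H,P)<\infty$. Let $\Phi$ be a real functional of probability measures on $\mathcal U$ which is $L_\infty$-Lipschitz for $d_\infty$ and $L_1$-Lipschitz for $d_1$. Then with probability at least $1-\delta$,*

$$\sup_{h\in\mathcal H}|\Phi(h_\#\hat P)-\Phi(h_\#P)|\le C\left(L_1R_n(\mathcal H,P)+L_\infty\sqrt{\frac{\ln(2/\delta)}n}\right).$$

**Proof.** Use (8) with $x=\ln(2/\delta)$, and let $\tilde F$ be the pointwise median of $F_h-C\eta$, $\hat F_h$ and $F_h+C\eta$. It is nondecreasing and right-continuous and lies between $F_h$ and $\hat F_h$, so it is a distribution function. Its increments are bounded by those of $F_h+\hat F_h$, so its law is carried by $\mathcal U$. Now $d_\infty(\tilde F,F_h)\le C\eta$, and $d_1(\tilde F,\hat F_h)$ is the integral in (8). The triangle inequality gives the result. ∎

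### 3.3 Proof of Proposition 8

For $T\subseteq\mathbb R^n$ let

$$\gamma_2(T)=\inf\sup_{t\in T}\sum_{k\ge0}2^{k/2}\operatorname{dist}(t,S_k).$$

Distances are Euclidean, and the infimum runs over *admissible* sequences, meaning $S_k\subseteq T$, $|S_0|=1$ and $|S_k|\le2^{2^k}$. We need the following known results.

**Theorem 10**

*(i) (Generic chaining [20].) $b(T)\le C\gamma_2(T)$.*

*(ii) (Bednorz and Latała [3, Theorem 1.1], with the majorizing measure theorem [20].) If $b(T)<\infty$, there are $T_1,T_2\subseteq\mathbb R^n$ with $T\subseteq T_1+T_2$ and $\sup_{t\in T_1}\|t\|_1+\gamma_2(T_2)\le Cb(T)$.*

*(iii) ([22, Theorem 2.7.5].) For every law $Q$ on $\mathbb R$ and $\varepsilon>0$, the nonincreasing functions $\mathbb R\to[0,1]$ can be covered by at most $e^{C/\varepsilon}$ balls of radius $\varepsilon$ in $L_2(Q)$.*

*(iv) (Bousquet [5].) Let $Z=\sup_g\hat Pg$ over a countable class with $Pg=0$, $Pg^2\le v^2$ and $|g|\le B$. Then with probability at least $1-e^{-x}$,*

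$$Z\le\mathbb EZ+\sqrt{\frac{2x(v^2+2B\,\mathbb EZ)}n}+\frac{Bx}{3n}\le2\,\mathbb EZ+v\sqrt{\frac{2x}n}+\frac{4Bx}{3n}.$$

Let $\mathcal M_\Lambda$ be the set of nonincreasing $\Lambda$-Lipschitz functions $\mathbb R\to[0,1]$, and let $\mathcal M_\Lambda(T)=\{(\chi(t_i))_{i\le n}:\chi\in\mathcal M_\Lambda,\ t\in T\}$.

**Lemma 11** *If $T\subseteq\mathbb R^n$ and $b(T)<\infty$, then $b(\mathcal M_\Lambda(T))\le C(\Lambda\,b(T)+\sqrt n)$.*

The proof follows the scheme of [6, Theorem 2], where the second term grows with $\Lambda$ and with the range of the coordinates. We need it to be free of both. This is achieved by discretizing the outer functions separately at each point of a net for $T$.

**Proof.** Take $T_1,T_2$ from Theorem 10 (ii). The Lipschitz property gives

$$b(\mathcal M_\Lambda(T))\le\Lambda\sup_{t\in T_1}\|t\|_1+b(U),\qquad U=\mathcal M_\Lambda(T_2).$$

Let $(S_k)$ be admissible for $T_2$. For $s\in S_k$ apply (iii) with $Q=\frac1n\sum_i\delta_{s_i}$. After doubling the radius we obtain a set $N_k(s)\subseteq\mathcal M_\Lambda(\{s\})$ of at most $2^{2^k}$ points, such that every element of $\mathcal M_\Lambda(\{s\})$ is within $C2^{-k}\sqrt n$ of $N_k(s)$.

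Let $U_0$ consist of one point of $U$, and let $U_{k+1}=\bigcup_{s\in S_k}N_k(s)$. This sequence is admissible for $U$. For $u=(\chi(t_i))_i$ with $t\in T_2$, comparison with the point of $S_k$ nearest to $t$ gives

$$\operatorname{dist}(u,U_{k+1})\le\Lambda\operatorname{dist}(t,S_k)+C2^{-k}\sqrt n.$$

Also $\operatorname{dist}(u,U_0)\le\sqrt n$. Summing with the weights $2^{k/2}$ and taking the infimum over $(S_k)$ yields $\gamma_2(U)\le\sqrt2\,\Lambda\gamma_2(T_2)+C\sqrt n$. Now use (i) and (ii). ∎

**Proof.** (of Proposition 8) Fix $r>R_n(\mathcal H,P)$ and put $\Lambda=1/(r\sqrt n)$. Let $\mathcal Q$ be the set of measurable $q:\mathbb R\to\mathbb R$ with $\|q\|_\infty\le\Lambda$ and $\|q\|_1\le1$. Define the centered functions

$$g_{h,q}(\cdot)=\int q(t)\big(\mathbf 1\{h(\cdot)\le t\}-F_h(t)\big)\,dt,\qquad\text{so that}\qquad\hat Pg_{h,q}=\int q\,(\hat F_h-F_h)\,dt.$$

The map $q\mapsto g_{h,q}$ is continuous from the separable space $L_1(\mathbb R)$ to the supremum norm. All suprema below therefore reduce to countable ones.

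*Step 1: the expectation.* The function $s\mapsto\int_s^\infty q$ is a difference of two members of $\mathcal M_\Lambda$. Symmetrization and Lemma 11 give

$$\mathbb E\sup_{h,q}\hat Pg_{h,q}\le C\big(\Lambda r+n^{-1/2}\big)\le a:=\frac{A}{5\sqrt n}$$

for a suitable absolute constant $A$.

*Step 2: localization.* We use a rescaling device familiar from local Rademacher complexities [2]. Let

$$N(h,q)=\int|q|\,\eta\big(\sigma(F_h)+\eta\big)\,dt.$$

Minkowski's inequality gives $\|g_{h,q}\|_{L_2(P)}\le\int|q|\sigma(F_h)\,dt\le N(h,q)/\eta$. Also $\|g_{h,q}\|_\infty\le\|q\|_1\le N(h,q)/\eta^2$. Apply Theorem 10 (iv) to the pairs with $N(h,q)\le a$. With probability at least $1-e^{-x}$ they all satisfy

$$\hat Pg_{h,q}\le\big(2+\sqrt2+\tfrac43\big)a\le5a.$$

If $N(h,q)>a$, this inequality applies to $aq/N(h,q)\in\mathcal Q$ and gives $\hat Pg_{h,q}\le5N(h,q)$. On the same event, therefore,

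$$\int q\,(\hat F_h-F_h)\,dt\le5a+5N(h,q)\qquad\text{for all }h\in\mathcal H,\ q\in\mathcal Q.\tag{9}$$

*Step 3: duality.* Let $D_h=|\hat F_h-F_h|-5\eta(\sigma(F_h)+\eta)$. If a Borel set $E$ has Lebesgue measure at most $1/\Lambda$, then $q=\Lambda\mathbf 1_E\operatorname{sign}(\hat F_h-F_h)$ belongs to $\mathcal Q$, and (9) reads

$$\int_ED_h\,dt\le5a/\Lambda.\tag{10}$$

The set $E_h=\{D_h>5a\}$ has measure less than $1/\Lambda$, since otherwise a subset of measure exactly $1/\Lambda$ would violate (10). So (10) applies to $E_h$, and

$$\int(D_h-5a)_+\,dt\le\int_{E_h}D_h\,dt\le5a/\Lambda=Ar.$$

The left side is the integral in (7) and does not depend on $r$. Letting $r$ decrease to $R_n(\mathcal H,P)$ completes the proof. ∎

## 4 Conclusion

The uniform estimation error of a weighted area depends on how concentrated the weight is, and smoothness of the weight function plays no role. The plug-in estimator is minimax optimal for every weight, in the worst case over classes with given Rademacher averages. Classes with further structure may allow better bounds. For very small classes, with $Lr_0$ far below $n_0^{-1/2}$, our upper and lower bounds need not match, and there we have determined the rate only for a single score.

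# Appendix

## A Proof of the lower bound, Theorem 3

Consider the four numbers $\omega_*(\eta_0)$, $\omega(\rho_0)$, $\min\{1,\eta_1\}$ and $\min\{1,\rho_1\}$. For each one that is positive, we construct a problem in which every estimator errs by at least $1/32$ of it with probability greater than $\delta$. Taking the largest of the four proves the theorem.

All scores will take values in $\{0,1/L\}$. For such scores (3) becomes

$$f_{w,\ell}(h)=K\big(P_0\{h=0\}\big)\,P_1\{h=1/L\}.\tag{11}$$

**The term $\omega_*(\eta_0)$.** Let $\mathcal H$ consist of the identity on $\mathcal X=\{0,1/L\}$, so that $r_0=r_1=0$. Let $P_1$ be the unit mass at $1/L$. Put $s=\min\{1,\eta_0/4\}$. By (4), and because $\theta$ has range $[0,\pi/2]$, we have $\omega_*(\eta_0)\le4\omega_*(s)$. Choose $u,v$ with

$$|\theta(u)-\theta(v)|\le s,\qquad|K(u)-K(v)|\ge\omega_*(s)/2,$$

and let $P_0\{0\}$ be either $u$ or $v$.

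The two laws of the sample have Hellinger affinity at least $(\cos s)^{n_0}\ge e^{-n_0s^2}$. By Le Cam's inequality [21, Lemma 2.3], the two error probabilities of any test sum to at least half the squared affinity. This is at least $\frac12(\delta/2)^{1/8}$, which exceeds $2\delta$ for $\delta\le1/8$. So under one of the two laws, with probability greater than $\delta$, the estimator errs by at least $|K(u)-K(v)|/2\ge\omega_*(\eta_0)/16$.

**The term $\omega(\rho_0)$.** Choose $u<v$ with $\Delta:=v-u\le\rho_0$ and $K(v)-K(u)\ge\omega(\rho_0)/2$. Let $d=\lceil8\rho_0n_0\rceil$. The space $\mathcal X$ consists of two points $x_-,x_+$ and the block $\{1,\dots,d\}\times\{\pm1\}$. For $\tau\in\{\pm1\}^d$ define

$$h_\tau(x_-)=0,\qquad h_\tau(x_+)=1/L,\qquad h_\tau(j,z)=\mathbf 1\{z\ne\tau_j\}/L.$$

Let $P_1$ be the unit mass at $x_+$, so that $r_1=0$. For $\zeta\in\{\pm1\}^d$ let $P_0^\zeta$ put mass $u$ on $x_-$, mass $1-v$ on $x_+$, and mass $\Delta/d$ on each point $(j,\zeta_j)$.

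In a sample of size $k$, let $S_j$ be the sum of the signs $\epsilon_i$ of the observations equal to $(j,\zeta_j)$. Then $\mathbb E|S_j|\le\min\{k\Delta/d,\sqrt{k\Delta/d}\}$, and so

$$LR_k(\mathcal H,P_0^\zeta)=\frac1{2k}\sum_j\mathbb E|S_j|\le\frac12\min\Big\{\rho_0,\sqrt{d\rho_0/k}\Big\}.$$

Thus $Lr_0\le\rho_0$. For $\rho_0=n_0^{-1/2}$ the class even satisfies $LR_k\le\frac32k^{-1/2}$ for all $k$.

By (11) the weighted area of $h_\tau$ under $P_0^\zeta$ is $f^\zeta(\tau)=K(v-\Delta D(\zeta,\tau))$, where $D$ is the normalized Hamming distance.

Draw $\zeta$ uniformly and then draw the sample. Obtain $\zeta'$ from $\zeta$ by flipping every coordinate $j$ which does not occur in the sample. Given the sample, $\zeta$ and $\zeta'$ have the same distribution. The expected number of observations in the block is at most $d/8$. By Markov's inequality, with probability at least $3/4$ at most $d/2$ coordinates occur. For such a sample $D:=D(\zeta,\zeta')\ge1/2$, and

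$$\begin{aligned}&\big[f^\zeta(\zeta)-f^{\zeta'}(\zeta)\big]+\big[f^{\zeta'}(-\zeta)-f^\zeta(-\zeta)\big]\\&\qquad=K(v)-K(v-\Delta D)+K(u+\Delta D)-K(u)\ \ge\ K(v)-K(u).\end{aligned}$$

Hence $\|f^\zeta-f^{\zeta'}\|_\infty\ge\omega(\rho_0)/4$, and the estimate is at distance at least $\omega(\rho_0)/8$ from one of these two vectors. By the equality of conditional distributions, it is that far from $f^\zeta$ with overall probability at least $3/8>\delta$. The same then holds for some fixed $\zeta$.

**The terms of the positive sample.** In both constructions interchange the labels and replace each score $h$ by $1/L-h$. By (11) the arguments apply with $n_1,\rho_1$ in place of $n_0,\rho_0$, and with the identity in place of $K$. The identity has moduli $\omega(s)=\min\{1,s\}$ and $\omega_*(s)\ge\sin(\min\{1,s\})\ge\frac12\min\{1,s\}$. This gives errors of at least $\min\{1,\rho_1\}/8$ and $\min\{1,\eta_1\}/32$. ∎

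## B Proof of the explicit bound, Proposition 4

Let $\mathcal L$ be the set of 1-Lipschitz functions $\chi:[0,1]\to\mathbb R$ with $\chi(1/2)=0$. The next lemma is a version of [6, Proposition 2] with numerical constants. Its proof uses the coordinate replacement argument of [15].

**Lemma 12** *For $T\subseteq[0,1]^m$ we have $b(\{(\chi(t_i))_i:\chi\in\mathcal L,\ t\in T\})\le2b(T)+21\sqrt m$.*

**Proof.** By continuity we may restrict $\chi$ and $t$ to countable dense sets. For $k\ge2$ define the pattern

$$\pi_k(\chi)=\big(\lfloor2^k\chi(j2^{-k})\rfloor\big)_{0\le j\le2^k}.$$

Its middle entry is zero and neighboring entries differ by at most one, so there are at most $3^{2^k}$ patterns. Functions with the same pattern are within $2^{1-k}$ in supremum norm. With further independent uniform signs $\xi_{i,k,\pi}$ put

$$V_i(t,\chi)=2\epsilon_it_i+\sum_{k\ge2}2^{3-k}\xi_{i,k,\pi_k(\chi)}.$$

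If $\chi\ne\chi'$, choose $k\ge2$ with $2^{1-k}<\|\chi-\chi'\|_\infty\le2^{2-k}$. The patterns at level $k$ then differ. Apply Jensen's inequality twice, retaining once only $\epsilon_i$ and once only the signs of level $k$. This gives

$$\mathbb E|V_i(t,\chi)-V_i(t',\chi')|\ge2\max\{|t_i-t_i'|,\|\chi-\chi'\|_\infty\}\ge|\chi(t_i)-\chi'(t_i')|,$$

which also holds for $\chi=\chi'$. Write $\vartheta=(t,\chi)$. For any bounded function $\Gamma$,

$$\begin{aligned}2\,\mathbb E\sup_\vartheta\big[\Gamma(\vartheta)+\epsilon_i\chi(t_i)\big]&=\sup_{\vartheta,\vartheta'}\big[\Gamma(\vartheta)+\Gamma(\vartheta')+\chi(t_i)-\chi'(t'_i)\big]\\&\le\mathbb E\sup_{\vartheta,\vartheta'}\big[\Gamma(\vartheta)+\Gamma(\vartheta')+|V_i(\vartheta)-V_i(\vartheta')|\big]\\&=2\,\mathbb E\sup_\vartheta\big[\Gamma(\vartheta)+V_i(\vartheta)\big].\end{aligned}$$

The last step uses the symmetry between $\vartheta$ and $\vartheta'$ and the symmetry of the law of $V_i$. Replacing one coordinate at a time, we bound the Rademacher average in the lemma by $\mathbb E\sup_\vartheta\sum_iV_i(\vartheta)$. By the maximal inequality for finitely many subgaussian variables this is at most

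$$2b(T)+\sum_{k\ge2}2^{3-k}\sqrt{2m\,2^k\ln3}\le2b(T)+21\sqrt m.\qquad∎$$

**Proof.** (of Proposition 4) Put $c(F_0,F_1)(u)=\int\ell(t'-F_0^{-1}(u))\,dF_1(t')$, and let

$$Z=\sup_{h\in\mathcal H}\big\|c(\hat F_0,\hat F_1)-c(F_0,F_1)\big\|_{L_1(0,1)},$$

where the distribution functions are those of the score $h$. By (3) the uniform error is at most $\|W\|_\infty Z$.

Changing a positive instance changes $c(\hat F_0,\hat F_1)$ by at most $1/n_1$ pointwise. This function is also the decreasing rearrangement of $n_0$ numbers in $[0,1]$, one for each negative instance. Rearrangement is an $L_1$ contraction, so changing a negative instance changes $Z$ by at most $1/n_0$. McDiarmid's inequality gives $Z\le\mathbb EZ+\sqrt{\ln(1/\delta)/m}$ with probability at least $1-\delta$.

To bound $\mathbb EZ$, define the $[0,1]$-valued functions

$$g_h(x)=\int\ell(h(x')-h(x))\,dP_1(x'),\qquad\tilde g_h(x')=\int\ell(h(x')-h(x))\,d\hat P_0(x).$$

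The functions $c(\hat F_0,F_1)$ and $c(F_0,F_1)$ are the decreasing rearrangements of $g_h$ under $\hat P_0$ and $P_0$. Their $L_1$ distance is therefore a Wasserstein distance, and Kantorovich duality gives

$$\|c(\hat F_0,F_1)-c(F_0,F_1)\|_1=\sup_{\chi\in\mathcal L}(\hat P_0-P_0)(\chi\circ g_h).\tag{12}$$

For measurable $s:(0,1)\to[-1,1]$ let $\psi_s(t')=\int_0^1s(u)\,\ell(t'-\hat F_0^{-1}(u))\,du$. Since $\ell$ is monotone, $|\psi_s(t)-\psi_s(t')|\le|\psi_1(t)-\psi_1(t')|$. Hence, up to an additive constant, $\psi_s=\chi\circ\psi_1$ for some $\chi\in\mathcal L$. As $\psi_1\circ h=\tilde g_h$,

$$\|c(\hat F_0,\hat F_1)-c(\hat F_0,F_1)\|_1=\sup_s\int\psi_s\,d(\hat F_1-F_1)\le\sup_{\chi\in\mathcal L}(\hat P_1-P_1)(\chi\circ\tilde g_h).\tag{13}$$

Take suprema over $h$ in (12) and (13) and symmetrize, in (13) conditionally on the negative sample. Using $R_{n_y}\le R_m$ and Lemma 12, we obtain

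$$\mathbb EZ\le4R_m(\{g_h\},P_0)+4\,\mathbb ER_m(\{\tilde g_h\},P_1)+84/\sqrt m.$$

Let $X_i\sim P_0$ and $X_i'\sim P_1$ be independent. Both Rademacher terms are bounded by

$$\frac1m\,\mathbb E\sup_h\sum_{i=1}^m\epsilon_i\,\ell\big(h(X_i')-h(X_i)\big).\tag{14}$$

For the first this is Jensen's inequality. For the second, write $\tilde g_h(X_i')=\mathbb E_\iota\,\ell(h(X'_i)-h(X_{\iota(i)}))$, where $\iota$ is a uniformly random injection of $\{1,\dots,m\}$ into the indices of the negative sample. Apply Jensen's inequality in $\iota$, and note that for fixed $\iota$ the $X_{\iota(i)}$ are iid.

By contraction, (14) is at most $L(R_m(\mathcal H,P_0)+R_m(\mathcal H,P_1))$, which completes the proof. ∎

## C Comparison with the setting of Maurer and Pontil

**Ties.** Let $f^\circ$ denote (3) with $W(F_0)\,dF_0$ in place of $d(K\circ F_0)$. If $F_0$ is continuous, then $f^\circ=f$ and the negative sample scores are almost surely distinct. The plug-in estimators then differ by at most

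$$\sum_{j=1}^{n_0}\int_{(j-1)/n_0}^{j/n_0}|W(j/n_0)-W(u)|\,du\le\frac{V(W)}{n_0},$$

where $V(W)$ is the total variation of $W$. For continuous score distributions our bounds thus hold for $f^\circ$ with this additional term. It is at most $\|W\|_{Lip}/n_0$ for Lipschitz weights, and it is finite for step functions.

With ties, no comparable uniform bound holds for $f^\circ$. Take $W(u)=2u$, $\ell\equiv1$, $P_0$ uniform on $[0,1]$ and $n_0$ even. Consider the scores $\varepsilon\mathbf 1_S$ with $S$ finite, whose complexity vanishes as $\varepsilon\to0$. Each has $f^\circ=2$. If $S$ consists of half the negative sample, the plug-in value of $f^\circ$ is $3/2$. We therefore read Theorem 3 of [17] as a statement about (3), the Stieltjes form used in equation (5) of its supplement.

**Complexities.** In [17], $G(\mathcal H)=\mathbb E\sup_h\sum_{i=1}^n\gamma_ih(X_i)$ with standard normal $\gamma_i$, without conditioning on the labels. Fix a label $y$ and an integer $1\le k\le2np_y$, and let $N$ be binomial with parameters $n$ and $p_y$.

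Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian averages, and they do not increase when the summands with the other label are deleted. With the monotonicity properties of Section 1.2 this gives

$$\sqrt{\pi/2}\;G(\mathcal H)\ge\mathbb E\big[N\,R_N(\mathcal H,P_y)\big]\ge R_k(\mathcal H,P_y)\,\mathbb E\min\{N,k\}.$$

Since $\min\{N,k\}\ge k(1-(1-1/k)^N)$, we have

$$\mathbb E\min\{N,k\}\ge k\big(1-(1-p_y/k)^n\big)\ge k\big(1-e^{-1/2}\big).$$

Hence $R_k(\mathcal H,P_y)\le4G(\mathcal H)/k$. Taking $k=n_y$ gives the inequality used in Remark 3.
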